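# Global Coding at Every Diffusion Time: Sharp Error Bounds and the Optimal Number of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Similarities Global Coding (LSGC) encodes a point by a $t$-step random walk over $K$ bases. Shaban, Rabiee and Najibi bounded its relative error by $O(t/K)$ against the diffusion kernel of a graph containing only the bases and two query points. They left open its error against the diffusion kernel of the data. We first remove the factor $t$ and show that the resulting bound is sharp. We then solve the open problem for weighted bases: accuracy at $t=1$ implies accuracy at every $t$, with no assumption on the density or the spectral gap of the data. Finally, in each fixed dimension $m$, we determine up to constant factors the number of bases needed for any bandwidth below half the diameter and any accuracy. At a fixed bandwidth the optimal error is $\exp(-\Theta(K^{1/m}\log K))$, uniformly in $t$.

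**Index Terms:** feature coding, diffusion kernel, landmark methods, dictionary size, moment matching.

## I. Introduction

### A. Diffusion over a dictionary

The diffusion kernel [2] compares two points through the walks that join them in a similarity graph. It is expensive on large data sets, so many methods run the walk on a few representative points. LSGC [1] does this in a coding framework. A point is linked to $K$ bases by local similarities, which are then propagated over the graph of the bases.

The theorem of [1] concerns Gaussian similarities of bandwidth $\sigma$ on a set of diameter $L\sigma$. Let $\tilde p^{2t}$ be the diffusion kernel on the graph formed by the bases and two queries $x,y$. The theorem bounds the residual $r^{2t}$ of the LSGC kernel by
$$\frac{r^{2t}(x,y)}{\tilde p^{2t}(x,y)}\le \frac{t\,e^{3L^2/2}}{K+2}.\tag{1}$$

Several related methods have been analyzed since. Long and Ferguson [3] weight each landmark by the size of its Voronoi cell and estimate the embedding error by a first-order expansion. Anchor graphs [4] and Roseland [5] use a walk that alternates between data and landmarks. Convergence under a manifold model is studied in [5], and for vector diffusion in [6]. Cheng and Wu [7] approximate a manifold heat semigroup by powers of a sampled transition matrix, with a polynomial rate and a bound that grows with time.

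Compression of a single Gaussian sum is better understood. Phillips and Tai [8] construct coresets with additive error. Ma, Wu and Yang [9] determine how many components are needed to approximate a one-dimensional Gaussian mixture in $f$-divergence. None of these results gives relative accuracy for every entry of the diffusion kernel at every time.

### B. Limitations of the known bound

The bound (1) leaves three issues unresolved.

1) **Long walks:** it says nothing once $t$ is comparable to $K$.

2) **The reference graph:** it involves a graph with $K+2$ nodes. The comparison with the graph of all the data is posed as an open problem in the conclusion of [1].

3) **The choice of bases:** it does not say how much a well-chosen dictionary can gain, or how many bases are unavoidable.

### C. Paper contributions

We settle these issues for Gaussian similarities.

1) In the setting of (1), the error is $O(e^{3L^2/2}/K)$ for all $t$. This is sharp in both $K$ and $L$ (Theorem 1).

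2) If a weighted dictionary reproduces the degrees and the two-step kernel of the data with relative error $\delta$, it reproduces all the kernels $\tilde p^{2t}$ with relative error $O((1+L^2)\delta)$. The factor $L^2$ is sharp (Theorem 2). This yields a dimension-free guarantee for $k$-means dictionaries.

3) In $\mathbb R^m$, the worst-case number of bases needed for relative error $\varepsilon$ at all times has order
$$\left(\frac{\ell}{\log(1+\sqrt\ell/L)}\right)^m,\qquad \ell=\log\frac{2L}{\varepsilon}.$$
This is our main result (Theorem 3). For $m=1$ and $\ell=\log(1/\varepsilon)$, the same expression appears in [9] for mixture approximation. We prove that diffusion requires the additional $\log L$ and nothing more.

Section II defines the weighted encoder and states the results. Section III gives the examples showing that Theorems 1 and 2 are sharp, and Section IV concludes. The theorems are proved in the appendices.

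## II. Proposed Method

### A. Global coding with weighted bases

Rescale so that $\sigma=1$. Data, bases and queries lie in a convex set $\Omega\subset\mathbb R^m$ of diameter at most $L$. On $\Omega$, the similarity $k(x,y)=e^{-|x-y|^2/2}$ lies between $\kappa=e^{-L^2/2}$ and $1$.

A *weighted set* $\alpha$ assigns positive weights $\alpha_z$ to finitely many points of $\Omega$. Its total weight is $|\alpha|$. Define $d_\alpha(x)=\sum_z\alpha_zk(x,z)$, $G^1_\alpha=k$, and
$$G_\alpha^{n+1}(x,y)=\sum_z k(x,z)\frac{\alpha_z}{d_\alpha(z)}G^n_\alpha(z,y),\qquad \tilde p^n_\alpha(x,y)=\frac{G^n_\alpha(x,y)}{\sqrt{d_\alpha(x)d_\alpha(y)}}.\tag{2}$$
The *normalization* of a relation matrix $\mathbf R$ is $\tilde{\mathbf P}=\mathbf D^{-1/2}\mathbf R\mathbf D^{-1/2}$, where the diagonal matrix $\mathbf D$ holds the row sums. For unit weights and nodes $x,y$, the value $\tilde p_\alpha^n(x,y)$ is the usual diffusion kernel $\tilde{\mathbf P}^n(x,y)$ with $\mathbf R=k$.

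A dictionary is a weighted set $\nu$ on bases $b_1,\dots,b_K$. Take $\mathbf R_{ij}=\nu_{b_i}\nu_{b_j}k(b_i,b_j)$ and encode $x$ by
$$\mathbf c^t(x)=\tilde{\mathbf P}^{t-1}\tilde{\mathbf l}(x),\qquad \tilde{\mathbf l}_i(x)=\frac{\sqrt{\nu_{b_i}}\,k(x,b_i)}{\sqrt{d_\nu(x)d_\nu(b_i)}}.$$
This is the soft-assignment encoder of [1], with weights as in [3]. The weights do not change the order of the coding cost. The LSGC kernel is $\mathbf c^t(x)^\top\mathbf c^t(y)=\tilde p_\nu^{2t}(x,y)$. We measure its error against a reference set $\mu$ by
$$\operatorname{err}(\mu,\nu)=\sup_{t\ge1}\ \sup_{x,y\in\Omega}\left|\log\frac{\tilde p^{2t}_\nu(x,y)}{\tilde p^{2t}_\mu(x,y)}\right|.$$
If $\operatorname{err}(\mu,\nu)\le\varepsilon\le1$, every kernel value has relative error at most $2\varepsilon$.

**Lemma 1.** *On $\Omega\times\Omega$ we have $\kappa^2\le G_\alpha^n\le1$ and $|G_\alpha^{n+1}-G_\alpha^n|\le1/n$. Moreover, $G_\alpha^n(x,x)$ is nonincreasing in $n$.*

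*Proof.* By (2), $G_\alpha^n(x,y)/d_\alpha(x)$ is an average of values $k(z,y)/d_\alpha(z)\ge\kappa/|\alpha|$. Since $d_\alpha(x)\ge\kappa|\alpha|$, the lower bound follows.

The kernel $k$ is positive definite, so on the finitely many points involved we can write $k(x,y)=\Phi(x)^\top\Phi(y)$ with unit vectors $\Phi$. Then $G_\alpha^n(x,y)=\Phi(x)^\top S^{n-1}\Phi(y)$, where $S=\sum_z\alpha_z\Phi(z)\Phi(z)^\top/d_\alpha(z)$. The nonzero eigenvalues of $S$ are those of a normalized relation matrix, so $0\preceq S\preceq I$. The other claims follow, using $\lambda^{n-1}(1-\lambda)\le1/n$ on $[0,1]$. ∎

### B. Error bounds for all step sizes

We begin with the reference graph used in [1].

**Theorem 1.** *Let $\nu$ consist of any $K$ bases with unit weights, and obtain $\mu$ by adding two points with unit weights. Then*
$$\operatorname{err}(\mu,\nu)\le\frac{16\,e^{3L^2/2}}{K}.$$

In [1], $\tilde{\mathbf l}(x)$ is normalized after $x$ has been inserted in the graph. This multiplies each coordinate by a number in $[(1+1/(\kappa K))^{-1},1]$, so Theorem 1 holds for that encoder with 18 in place of 16.

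The residual in (1) counts paths that revisit a query. Identifying it with the difference of the two kernels neglects the change in the degrees of the bases. Theorem 1 bounds the actual difference. The distinction matters, because the share of revisiting paths tends to one as $t\to\infty$. The error stays small because the increased degrees cancel these paths.

Next we let $\mu$ be the whole data set. Write $a=e^{\pm\delta}b$ for $|\log(a/b)|\le\delta$.

**Theorem 2.** *Let $\mu,\nu$ be any weighted sets and $\delta\le1/80$. If $d_\nu=e^{\pm\delta}d_\mu$ on $\Omega$ and $G_\nu^2=e^{\pm\delta}G^2_\mu$ on $\Omega\times\Omega$, then*
$$\operatorname{err}(\mu,\nu)\le300(1+L^2)\,\delta.$$

### C. Choosing the dictionary

Theorem 2 turns dictionary design into a quadrature problem. Its hypotheses hold whenever, for all $x,y\in\Omega$,
$$\sum_z\nu_zh(z)=e^{\pm\delta/2}\sum_z\mu_zh(z)\quad\text{for }h=k(x,\cdot)\text{ and }h=\frac{k(x,\cdot)k(\cdot,y)}{d_\mu(\cdot)}.\tag{3}$$

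**1) Centroid dictionaries.** The first application covers $k$-means.

**Corollary 1.** *Partition the data into cells, each within distance $\eta$ of its centroid. Let $\nu$ put the weight of each cell at its centroid. If $(1+10L^2)\eta^2\le1/80$, then*
$$\operatorname{err}(\mu,\nu)\le300(1+L^2)(1+10L^2)\,\eta^2.$$

*Proof.* Let $Z$ have law proportional to $\mu_{z'}k(z,z')$. Then $\nabla\log d_\mu(z)=\mathbb EZ-z$ and $\nabla^2\log d_\mu(z)=\operatorname{Cov}Z-I$. For each $h$ in (3), the gradient of $\log h$ therefore has norm at most $3L$ on $\Omega$, and its Hessian has norm at most $1+L^2$.

Expand $\log h$ about a centroid. The remainder is at most $(1+L^2)\eta^2/2$ in absolute value. The linear term has mean zero on the cell. By Jensen's inequality and Hoeffding's lemma, its exponential has mean in $[1,e^{9L^2\eta^2/2}]$. Thus (3) holds with $\delta=(1+10L^2)\eta^2$. ∎

**2) Optimal dictionaries.** Let $K^*(m,L,\varepsilon)$ be the least $K$ with the following property. For every convex $\Omega\subset\mathbb R^m$ of diameter at most $L$ and every $\mu$ in $\Omega$, some dictionary of at most $K$ bases in $\Omega$ has $\operatorname{err}(\mu,\nu)\le\varepsilon$.

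**Theorem 3.** *Let $L\ge2$, $0<\varepsilon\le1$ and $\ell=\log(2L/\varepsilon)$. There are constants $c,C>0$, depending only on $m$, such that*
$$cN_0^m\le K^*(m,L,\varepsilon)\le CN_0^m,\qquad N_0=\frac{\ell}{\log(1+\sqrt\ell/L)}.$$
*The upper bound is attained by bases chosen among the data points. The lower bound holds for equally weighted data.*

The size does not depend on the number of data points or on $t$. For fixed $L$, the optimal worst-case error with $K$ bases is $\exp(-\Theta(K^{1/m}\log K))$. For fixed $\varepsilon$, the optimal size is $\Theta(L^m(\log L)^{m/2})$. In particular, a bounded number of bases per bandwidth-sized cell is not enough.

## III. Examples

### A. Sharpness of Theorem 1

Place all $K$ bases at one point, and both added points at a point $x$ at distance $L$ from it. By continuity, coincident points may be replaced by nearby distinct ones. From (2),
$$\frac{\tilde p^2_\mu(x,x)}{\tilde p^2_\nu(x,x)}=\frac{K\kappa}{K\kappa+2}\left(\frac K{K+2\kappa}+\frac2{\kappa^2(K\kappa+2)}\right).$$
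For $L\ge2$ this gives $\liminf_{K\to\infty}K\operatorname{err}(\mu,\nu)\ge2(\kappa^{-3}-\kappa^{-1}-\kappa)\ge e^{3L^2/2}$.

### B. Sharpness of Theorem 2

Give two points $x,y$ at distance $L$ the weights $w\kappa$ and $1$. Take $w=1$ for $\mu$ and $w=e^\delta$ for $\nu$, so that the hypotheses of Theorem 2 hold. The walk stays at $x$ with probability $w/(1+w)$ and moves from $y$ to $x$ with probability at most $2\kappa^2$. Its return probability is therefore
$$w\kappa\,\tilde p^{2t}(x,x)=\Big(\frac w{1+w}\Big)^{2t}+O(t\kappa^2).$$
Fix $\delta>0$ and take $t=\lfloor L^2/4\rfloor$. For large $L$,
$$\operatorname{err}(\mu,\nu)\ge2t\log\frac{2e^\delta}{1+e^\delta}-\delta-o(1)\ge\frac{L^2\delta}5.$$

## IV. Conclusion

One weighted dictionary can reproduce the diffusion kernel of an arbitrary data set at all times. In fixed dimension, we have determined its optimal size up to constant factors. Theorems 1 and 2 and Corollary 1 are dimension-free, whereas Theorem 3 depends on the ambient dimension. We have not found the optimal size in terms of an intrinsic dimension. Like the theorem of [1], our results concern Gaussian similarities and do not cover the sparse coding or locality-constrained variants of LSGC.

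## Appendix A. Proof of Theorem 1

Raise the weights of the two added points from 0 to 1, one after the other. Let $\alpha$ be an intermediate weighted set, so that $|\alpha|\ge K$ and $d=d_\alpha\ge\kappa K$. A dot denotes the derivative with respect to the weight at the added point $x$.

Fix $a,b\in\Omega$. Put $u_i=G^i(a,\cdot)/d$, $v_j=G^j(b,\cdot)/d$, $U_i=G^i(a,x)$ and $V_j=G^j(b,x)$. The derivative of $\alpha_z/d(z)$ is $\mathbf 1_{z=x}/d(x)-\alpha_zk(x,z)/d(z)^2$. Under the probability law $\alpha_zk(x,z)/d(x)$, the mean of $u_i$ is $u_{i+1}(x)$, and likewise for $v_j$. With covariances taken under this law and $i,j\ge1$,
$$\dot G^{2t}(a,b)=\frac1{d(x)}\sum_{i+j=2t}(U_iV_j-U_{i+1}V_{j+1})-d(x)\sum_{i+j=2t}\operatorname{Cov}(u_i,v_j).\tag{4}$$

The first sum has absolute value at most 6. This is clear for $t=1$. For $t\ge2$, pair $U_iV_j$ with $U_iV_{j+2}$ when $2\le i\le t$, and with $U_{i+2}V_j$ when $t<i\le2t-2$. There are fewer than $2t$ pairs, and each differs by at most $2/t$ by Lemma 1. Two terms of each sign remain, each of size at most 1.

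For the second sum, $\kappa\le k\le1$ gives
$$\begin{aligned}d(x)\operatorname{Var}(u_i)&\le\min_{c}\sum_z\alpha_z(u_i(z)-c)^2\\&\le\frac1{2\kappa K}\sum_{z,z'}\alpha_z\alpha_{z'}k(z,z')(u_i(z)-u_i(z'))^2=\frac{G^{2i}(a,a)-G^{2i+1}(a,a)}{\kappa K}.\end{aligned}$$
By Lemma 1, these bounds sum over $i$ to at most $1/(\kappa K)$. The same holds for $v_j$. Cauchy–Schwarz in (4) now gives $|\dot G^{2t}|\le7/(\kappa K)$.

Hence $|G^{2t}_\mu-G^{2t}_\nu|\le14/(\kappa K)$. Both kernels are at least $\kappa^2$, so their logarithms differ by at most $14/(\kappa^3K)$. Adding $0\le\log(d_\mu/d_\nu)\le2/(\kappa K)$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We need an auxiliary estimate for two graphs on the same nodes. Entrywise perturbation bounds of other kinds appear in [10], [11]. Step 1 below is a form of Sağlam's entropy bound for conditioned walks [12]. The comparison of walk lengths in Step 2 also follows an idea of that paper.

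**Lemma 2.** *Let $\mathbf R,\mathbf R'$ be symmetric matrices with positive entries and $\mathbf R'=e^{\pm\delta}\mathbf R$ entrywise. Let $\varphi,\psi$ be positive vectors of norm at most one. For $n\ge0$, put $F=\varphi^\top\tilde{\mathbf P}^n\psi$, and define $F'$ in the same way from $\mathbf R'$. Then*
$$|\log(F'/F)|\le(e^{40\delta}-1)\log(e/F).$$

*Proof.* Let $\pi$ be the vector of row sums and $P=\mathbf D^{-1}\mathbf R$. Inner products are taken in $\ell^2(\pi)$, where $P$ is a self-adjoint contraction. Put
$$f=\varphi/\sqrt\pi,\quad g=\psi/\sqrt\pi,\quad u_s=P^sf,\quad v_s=P^{n-s}g,\quad M=F\log(e/F).$$
For an ordered pair of nodes $(z,z')$, let $z_s=z$ for even $s$ and $z_s=z'$ for odd $s$. Write $\int$ for summation over ordered pairs with weight $\mathbf R(z,z')$. Define
$$X_s=\sqrt{u_s(z_s)v_s(z_s)},\qquad Y_s=\sqrt{u_s(z_s)v_{s+1}(z_{s+1})}.$$
Then $\int X_s^2=\int Y_s^2=F$.

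*Step 1: entropy.* The two marginals of $\mathbf RY_s^2$ are $\pi u_sv_s$ and $\pi u_{s+1}v_{s+1}$. Telescoping, followed by Jensen's inequality, gives
$$\sum_{s<n}\int Y_s^2\Big(\log\frac{Y_s^2}{X_s^2}+\log\frac{Y_s^2}{X_{s+1}^2}\Big)=\Big\langle u_nv_n,\log\frac{v_n}{u_n}\Big\rangle+\Big\langle u_0v_0,\log\frac{u_0}{v_0}\Big\rangle\le2F\log\frac1F.$$
Since $a^2\log(a^2/b^2)\ge(a-b)^2+a^2-b^2$, the left side is at least $\sum_s\int[(Y_s-X_s)^2+(Y_s-X_{s+1})^2]$. Consequently
$$\sum_{s<n}\int(X_s-X_{s+1})^2\le4F\log\frac1F,\qquad\sum_{s<n-1}\int(Y_s-Y_{s+1})^2\le4F\log\frac1F.\tag{5}$$

*Step 2: shortening the walk.* For $0\le s\le n-2$,
$$\langle f,P^{n-2}g\rangle=\int\frac{Y_s^2Y_{s+1}^2}{X_{s+1}^2}\ge\int(2Y_sY_{s+1}-X_{s+1}^2)=F-\int(Y_s-Y_{s+1})^2.$$
Averaging over $s$ gives $\langle f,P^ng-P^{n-2}g\rangle\le4M/(n-1)$. By continuity this holds for every nonnegative $f$ of norm at most one. Apply it with $n-s$ in place of $n$ and $u_s\mathbf 1_{\{v_s>v_{s+2}\}}$ in place of $f$. The new value of $F$ is no larger, and $F\log(e/F)$ is increasing on $[0,1]$. Hence
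$$\langle u_s,(v_s-v_{s+2})_+\rangle\le\frac{4M}{n-s-1}.\tag{6}$$

*Step 3: differentiation.* Write $\mathbf R'=\mathbf Re^\xi$ entrywise, with $\xi$ symmetric and $|\xi|\le\delta$. Differentiate along $\mathbf Re^{\lambda\xi}$ with $\varphi,\psi$ fixed. The logarithmic derivative of $\tilde{\mathbf P}(z,z')$ is $\xi(z,z')-\bar\xi(z)/2-\bar\xi(z')/2$, where $\bar\xi(z)=\sum_{z'}P(z,z')\xi(z,z')$. Thus
$$\dot F=\int\xi\sum_{s<n}T_s,\qquad T_s=Y_s^2-\tfrac12X_s^2-\tfrac12X_{s+1}^2.$$

Let $B_s=Y_s^2+Y_{s+1}^2-X_s^2-X_{s+1}^2$, $\Delta_s=X_{s+1}-X_s$ and $q=\sqrt{v_{s+2}(z_s)/v_s(z_s)}$. We have $Y_sY_{s+1}=qX_sX_{s+1}$ and $2X_sX_{s+1}\le3X_s^2+\Delta_s^2$. Therefore
$$-B_s\le\Delta_s^2+2X_sX_{s+1}(1-q)_+\le2\Delta_s^2+3X_s^2(1-q^2)_+.$$
Since $\int B_s=0$, (6) yields $\int|B_s|\le4\int\Delta_s^2+24M/(n-s-1)$.

Put $j=\lfloor n/4\rfloor$. The sum $\sum_{s<2j}T_s$ equals $\frac12(X_0^2-X_{2j}^2)$ plus the sum of $B_s$ over even $s<2j$. It follows that
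$$\int\Big|\sum_{s<2j}T_s\Big|\le F+12M+4\sum_{s<2j}\int\Delta_s^2.$$
Exchanging $f$ and $g$ reverses time and gives the corresponding bound for the last $2j$ terms. At most three terms remain, each with $\int|T_s|\le2F$. By (5),
$$|\dot F|\le\delta\big(8F+24M+16F\log(1/F)\big)\le40\delta M.$$
This holds at every $\lambda\in[0,1]$. So $\log\log(e/F)$ changes by at most $40\delta$, which proves the lemma. ∎

*Proof of Theorem 2.* The case $t=1$ is immediate, so let $t\ge2$. The graphs of $\mu$ and $\nu$ have different nodes. We connect them through a walk that alternates between the two sets, as in [4], [5].

For $\alpha,\beta\in\{\mu,\nu\}$, with $z$ in the support of $\alpha$ and $b$ in the support of $\beta$, define
$$A_{\alpha\beta}(z,b)=\frac{\sqrt{\alpha_z\beta_b}\,k(z,b)}{\sqrt{d_\beta(z)d_\alpha(b)}},\qquad a^x_\alpha(z)=k(x,z)\sqrt{\frac{\alpha_z}{d_\alpha(z)}}.$$
Then $G^{2t}_\alpha(x,y)=(a_\alpha^x)^\top A_{\alpha\alpha}^{2t-2}a_\alpha^y$. Also $\|A_{\alpha\alpha}\|=1$ and $\|a^x_\alpha\|^2=G^2_\alpha(x,x)\le1$. The matrix
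$$\mathbf R_{\alpha\beta}(z,z')=\alpha_z\alpha_{z'}\sum_bk(z,b)\frac{\beta_b}{d_\alpha(b)}k(b,z')$$
has row sums $\alpha_zd_\beta(z)$, so its normalization is $A_{\alpha\beta}A_{\beta\alpha}$. The hypotheses give $\mathbf R_{\alpha\beta}=e^{\pm2\delta}\mathbf R_{\alpha\alpha}$. They also give
$$(A_{\nu\mu}a_\mu^x)(b)=e^{\pm\delta/2}\sqrt{\frac{\nu_b}{d_\mu(b)}}\,G_\mu^2(b,x)=e^{\pm2\delta}(A_{\nu\nu}a^x_\nu)(b).\tag{7}$$

Consider the two intermediate quantities
$$H_1=(a_\mu^x)^\top(A_{\mu\nu}A_{\nu\mu})^{t-1}a_\mu^y,\qquad H_2=(A_{\nu\nu}a_\nu^x)^\top(A_{\nu\mu}A_{\mu\nu})^{t-2}(A_{\nu\nu}a_\nu^y).$$
Since $A_{\mu\nu}=A_{\nu\mu}^\top$, (7) shows that $H_1=e^{\pm4\delta}H_2$. By Lemma 1, $\log(e/G_\alpha^{2t})\le1+L^2$. Lemma 2 therefore bounds each of $|\log(H_1/G_\mu^{2t})|$ and $|\log(H_2/G_\nu^{2t})|$ by
$$(e^{80\delta}-1)(1+L^2)\le138(1+L^2)\delta.$$
The degrees in (2) contribute another $\delta$. The total is at most $281(1+L^2)\delta$. ∎

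## Appendix C. Proof of the Upper Bound in Theorem 3

From now on, $c$, $C$ and the constants implied by $\asymp$ depend only on $m$. With $s=\sqrt\ell/L$, the inequalities $s/(1+s)\le\log(1+s)\le s$ give
$$s\le N_0/L^2\le s+s^2.\tag{8}$$

We use local moment matching, as in [9], [13]. To obtain relative error we adapt the cells to the data. They are built from Macbeath regions and counted by a volume product, as in [14]. The volume estimate uses Minty's change of variables [15].

**Lemma 3.** *For every $\mu$, there is a dictionary of $K$ data points that reproduces all the sums in (3) with relative error $\eta$, in each of the following cases:*

*(i) $K\le2N^m$ and $\eta\le2e^{4L^2}(2eL^2/N)^N$, for any integer $N\ge1$;*

*(ii) $K\le C(L\sqrt r)^m$ and $\eta\le CL^me^{-r}$, for any $1\le r\le L^2$.*

*Proof.* Translate so that $0\in\Omega$. Put $\omega_1(z)=e^{-|z|^2/2}$ and $\omega_2(z)=e^{-|z|^2}/d_\mu(z)$. Each $h$ in (3) is a constant multiple of $\omega_j(z)e^{\theta\cdot z}$ with $|\theta|\le2L$. It therefore suffices to approximate
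$$Z_j(\theta)=\sum_z\mu_z\omega_j(z)e^{\theta\cdot z},\qquad j=1,2.$$
We use Carathéodory's theorem: a nonnegative combination of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.

For (i), preserve the sums of $\omega_jp$ for $j=1,2$ and all polynomials $p$ of degree below $N$. This needs at most $2N^m$ points. As $|\theta\cdot z|\le2L^2$, the Taylor remainder of $e^{\theta\cdot z}$ is at most $e^{2L^2}(2eL^2/N)^N$. Also $Z_j(\theta)\ge e^{-2L^2}Z_j(0)$, and (i) follows. We prove (ii) in three steps.

*Step 1: the cells.* Define convex functions on $\mathbb R^m$ by
$$f_j(z)=\max_{|\theta|\le2L}\big(\theta\cdot z-\log Z_j(\theta)\big),\qquad f=f_1+f_2+\tfrac12|z|^2.$$
Each $f_j$ is $2L$-Lipschitz, and a maximizer $\theta_j(z)$ is a subgradient at $z$. Put $p_z=\theta_1(z)+\theta_2(z)+z$ and
$$\beta_z(v)=f(z+v)-f(z)-p_z\cdot v\ge\tfrac12|v|^2.$$
Let $S_z=\{v:\beta_z(v)\le r\}$ and $M_z=z+\frac12(S_z\cap-S_z)$.

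Call $g$ *admissible* if it is nonnegative on $\mathbb R^m$ and differs from $f_1$, $f_2$ or $f$ by an affine function. For such $g$ and each $z$, there is a vector $q$ with $0\le g(z+v)-g(z)-q\cdot v\le\beta_z(v)$ for all $v$. For $v\in S_z\cap-S_z$, the inequalities $g(z\pm v)\ge0$ give $|q\cdot v|\le g(z)+r$. Convexity gives $\beta_z(v/2)\le r/2$. Hence
$$\tfrac12(g(z)+r)\le g+r\le2(g(z)+r)\quad\text{on }M_z.\tag{9}$$

Choose a maximal family of data points $z_1,\dots,z_J$ with disjoint sets $M_{z_i}$. Assign each data point $z$ to a cell $i$ for which $M_z$ meets $M_{z_i}$. By (9), on cell $i$ the value of $g+r$ is within a factor 4 of $g(z_i)+r$, for every admissible $g$.

*Step 2: counting the cells.* Let $f^*$ be the convex conjugate of $f$, which is finite everywhere. Put $\Gamma(z,\theta)=f(z)+f^*(\theta)-\theta\cdot z\ge0$. Write $S=S_{z_i}$, let $S^\circ$ be its polar body, and set $\Theta_i=p_{z_i}+rS^\circ$.

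If $q\in rS^\circ$, then $q\cdot v\le r$ on $S$. Outside $S$, convexity along rays gives $q\cdot v\le\beta_{z_i}(v)$. Thus $\Gamma(z_i,\theta)\le r$ for $\theta\in\Theta_i$. Equivalently, $\theta\cdot v\le f(z_i+v)-f(z_i)+r$ for all $v$. Taking $|v|=L$ shows that $|\theta|\le7L$. Since $\Gamma(\cdot,\theta)$ is admissible and $|z|\le2L$ on $M_{z_i}$, (9) places the disjoint sets $M_{z_i}\times\Theta_i$ inside
$$U=\{(z,\theta):\Gamma(z,\theta)\le3r,\ |z+\theta|\le9L\}.$$

For fixed $w=z+\theta$, the function $z\mapsto\Gamma(z,w-z)$ is nonnegative and equals $|z|^2$ plus a convex function. Evaluating it at a midpoint shows that its sublevel set at height $3r$ has diameter at most $\sqrt{12r}$. Hence $\operatorname{vol}U\le CL^mr^{m/2}$.

By John's theorem, $a+E\subset S^\circ\subset a+mE$ for some point $a$ and centered ellipsoid $E$. Since $0\in S^\circ$, we get $S^\circ\subset2mE$, and so $S\cap-S\supset(2m)^{-1}E^\circ$. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $m$. Therefore $\operatorname{vol}(M_{z_i}\times\Theta_i)\ge cr^m$, and
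$$J\le C(L/\sqrt r)^m.$$

*Step 3: matching moments.* Fix a cell $i$ and $j\in\{1,2\}$. Put $\theta_0=\theta_j(z_i)$ and $W_{ij}(z)=\omega_j(z)e^{\theta_0\cdot z}/Z_j(\theta_0)$, so that $\sum_z\mu_zW_{ij}(z)=1$. For $|\theta|\le2L$, the function $g_\theta(z)=f_j(z)-\theta\cdot z+\log Z_j(\theta)$ is admissible, and
$$\frac{\omega_j(z)e^{\theta\cdot z}}{Z_j(\theta)}=W_{ij}(z)e^{-u(z)},\qquad u=g_\theta-g_{\theta_0}.$$
The function $u$ is affine. Since $g_{\theta_0}(z_i)=0$, we have $0\le g_{\theta_0}\le3r$ on the cell.

If $g_\theta(z_i)\ge19r$, then $u\ge r$ on the cell, so $e^{-u}$ is within $e^{-r}$ of the zero polynomial. Otherwise $|u|\le79r$ on the cell. The Taylor polynomial of degree below $N=\lceil600r\rceil$ then approximates $e^{-u}$ within $e^{79r}(79er/N)^N\le e^{-r}$.

In each cell, preserve the sums of $W_{ij}p$ for $j=1,2$ and $\deg p<N$. This uses at most $2N^m$ points, chosen independently of $\theta$. Each cell contributes at most $2e^{-r}$ to the relative error of $Z_j(\theta)$. So $K\le2JN^m$ and $\eta\le2Je^{-r}$, which proves (ii). ∎

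*Proof of the upper bound.* It suffices to achieve $\eta\le e^{-8\ell}$. Then (3) holds with $\delta=4\eta\le1/80$, and Theorem 2 gives $\operatorname{err}(\mu,\nu)\le1200(1+L^2)\eta\le\varepsilon$.

Take $r=C_1\ell$ with $C_1$ large. If $r\le L^2$, part (ii) achieves this accuracy with $K\le C(L\sqrt\ell)^m\le CN_0^m$, by (8).

Otherwise $s^2>1/C_1$, and we use part (i) with $N=\lceil C_2N_0\rceil$. For large $C_2$, (8) gives $N/(2eL^2)\ge1+s$. Then $\eta\le2e^{(4C_1-C_2)\ell}\le e^{-8\ell}$. ∎

## Appendix D. Proof of the Lower Bound in Theorem 3

There are two obstructions. The first comes from long walks and is present even at constant accuracy.

**Lemma 4.** *For $L\ge2$, we have $K^*(m,L,1)\ge c(L\sqrt{\log L})^m$.*

*Proof.* Since $K^*\ge1$, we may assume that $L$ is large. Put $n=\lfloor L/(32\sqrt m)\rfloor$, $Q_a=[-a,a]^m$ and $\Omega=Q_{16n}$. Let $\gamma_j$ be the density of $N(0,jI)$. We replace $k(x,y)$ by its multiple $\gamma_1(x-y)$, which leaves every $\tilde p$ unchanged.

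*Step 1: the data.* First take Lebesgue measure on $\Omega$ in (2). Its degrees lie in $[c,1]$, and
$$\begin{aligned}&\tilde p^2(x,y)\asymp\gamma_2(x-y),\quad\tilde p^4(x,x)\asymp1&&(x,y\in\Omega),\\&\tilde p^j(x,y)\ge c\,\gamma_j(x-y)&&(x,y\in Q_{10n},\ j\le n).\end{aligned}\tag{10}$$
The first line follows from $\gamma_1(x-z)\gamma_1(z-y)=\gamma_2(x-y)\gamma_{1/2}(z-\frac{x+y}2)$ and $\tilde p^4(x,x)=\int_\Omega\tilde p^2(x,z)^2dz$. For the second line, $\tilde p^j(x,y)/\gamma_j(x-y)$ is at least the probability that a $j$-step Gaussian bridge from $x$ to $y$ stays in $\Omega$. By a union bound, this is at least $1-2mne^{-18n}$.

By uniform convergence of Riemann sums, (10) also holds for a sufficiently fine, equally weighted grid $\mu$ in $\Omega$. This is our data set.

Let $\nu$ have $K$ bases and $\operatorname{err}(\mu,\nu)\le1$. Then $\nu$ satisfies (10) for even orders. Since $\gamma_2^2$ is a multiple of $\gamma_1$,
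$$1\asymp\tilde p_\nu^4(x,x)=\sum_b\nu_b\,\tilde p^2_\nu(x,b)^2\asymp d_\nu(x)\qquad(x\in\Omega).$$
It follows that every unit ball has $\nu$-weight at most $C$. Bounding the Gaussian tail then shows that, for a constant $C_0$, every ball of radius $C_0$ centered in $\Omega$ has weight at least $c$.

*Step 2: an operator on $L^2(\mathbb R^m)$.* Put $g_b=\gamma_{1/2}(\cdot-b)$ and $\rho_b=\nu_b/d_\nu(b)\asymp\nu_b$. Define
$$\phi=\sum_b\nu_bg_b,\qquad A(a,a')=\sum_b\rho_bg_b(a)g_b(a').$$
By Step 1, $\phi\le C$ everywhere and $\phi\ge c$ on $\Omega$. Also $A(a,a')\ge c$ when $a\in\Omega$ and $|a-a'|\le2$.

Since $\langle g_b,g_{b'}\rangle=\gamma_1(b-b')$, the integral operator $A$ satisfies $A\phi=\phi$. As in Lemma 1, $0\preceq A\preceq I$. For $F\in L^2$ and $h=F/\phi$, expanding the square gives
$$\langle F,(I-A)F\rangle=\tfrac12\iint A(a,a')\phi(a)\phi(a')(h(a)-h(a'))^2\,da\,da'.\tag{11}$$

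*Step 3: long walks force $\phi$ to be nearly flat.* Fix $|v|\le1$ and let $\tau F=F(\cdot-v)$. Put $f_0=\int_{Q_{10n}}g_x\,dx$ and $f_j=(A\tau)^jf_0$. These functions are nonnegative, and $\|f_j\|^2\le\|f_0\|^2\le Cn^m$. We have $\langle g_{b'},\tau g_b\rangle=\gamma_1(b'-b)e^{v\cdot(b'-b)-|v|^2/2}$, so for $j\ge1$,
$$f_j=\sum_b\rho_bg_b\int_{Q_{10n}}G^j_\nu(x,b)\,e^{v\cdot(b-x)-j|v|^2/2}\,dx.$$
For even $j\le n$ and $b\in Q_{8n}$, (10) bounds the integral below by $c\int_{Q_{10n}}\gamma_j(b-x-jv)\,dx\ge c$. Hence $f_j\ge c$ on $Q_{7n}$ for these $j$.

Let $\bar f=n^{-1}\sum_{j=0}^{n-1}f_j$ and $F=\tau\bar f$. Both $F$ and $h=F/\phi$ are at least $c$ on $Q_{6n}$. We have $AF-\bar f=(f_n-f_0)/n$ and $\|F\|=\|\bar f\|\le\|f_0\|$. Using $(I-A)^2\preceq I-A\preceq I-A^2$, we obtain
$$\|F-AF\|^2\le\langle F,(I-A)F\rangle\le\|\bar f\|^2-\|AF\|^2\le\frac{4\|f_0\|^2}n\le Cn^{m-1}.$$
Since $\bar f=F(\cdot+v)$, this gives $\|F(\cdot+v)-F\|^2\le Cn^{m-1}$.

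Next compare both $h(a)$ and $h(a+v)$ with $h(a')$, and average over $|a'-a|\le1$. By (11), $\|h(\cdot+v)-h\|^2_{L^2(Q_{5n})}\le Cn^{m-1}$.

Because $F$ and $h$ are bounded below, the same estimate on $Q_{5n}$ holds for $\log F$ and $\log h$. It then holds for $\log\phi=\log F-\log h$, and for the bounded function $\phi$ itself. Consequently
$$\|\phi(\cdot+w)-\phi\|_{L^2(Q_{4n})}\le C(1+|w|)\,n^{(m-1)/2}\qquad(w\in\mathbb R^m).\tag{12}$$
For $|w|\le n$ this follows by splitting $w$ into steps of length at most one. For larger $w$ it follows from $\phi\le C$.

*Step 4: a flat mixture needs many bases.* Fix a nonnegative Schwartz function $\chi_1$ with integral one, with $\chi_1(0)>0$, and with Fourier transform supported in the unit ball. Put $B=\sqrt{\frac12\log n}$ and $\chi=B^m\chi_1(B\,\cdot)$.

Define $\psi$ by $\hat\psi(\xi)=\hat\chi(\xi)e^{|\xi|^2/4}$, so that $\psi*\gamma_{1/2}=\chi$ and $\int\psi=1$. The derivatives of $\hat\psi$ of order at most $m+2$ have $L^1$ norm at most $Ce^{B^2}$. Hence $\int(1+|w|)|\psi(w)|\,dw\le C\sqrt n$. By (12), Minkowski's inequality and $\phi\le C$,
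$$\|\psi*\phi\|^2_{L^2(Q_{4n})}\le Cn^m.$$
On the other hand, $\psi*\phi=\sum_b\nu_b\chi(\cdot-b)$ is a sum of nonnegative terms, and $Q_{3n}$ has weight at least $cn^m$. Dropping the cross terms and applying Cauchy–Schwarz,
$$\|\psi*\phi\|^2_{L^2(Q_{4n})}\ge cB^m\sum_{b\in Q_{3n}}\nu_b^2\ge\frac{cB^mn^{2m}}K.$$
Thus $K\ge c(nB)^m$. ∎

The second obstruction is a rank bound, in the spirit of the spectral argument of [9].

**Lemma 5.** *Let $N\ge L$ be an integer and $h=L/(N\sqrt m)$. Let $W$ be the Gaussian similarity matrix of the points $x_i=ih$, $0\le i<N$. The least eigenvalue $\lambda$ of its normalization satisfies*
$$\log(1/\lambda)\le CN\log(1+N/L^2).$$

*Proof.* Suppose first that $N\le L^2$. By Poisson summation, the symbol of the Toeplitz matrix $W$ is
$$\frac{\sqrt{2\pi}}h\sum_{q\in\mathbb Z}e^{-(\omega+2\pi q)^2/(2h^2)}\ge\frac{\sqrt{2\pi}}he^{-\pi^2/(2h^2)}.$$
The row sums of $W$ are at most $2\sqrt{2\pi}/h$, because $h\le1$. So $\lambda\ge\frac12e^{-\pi^2/(2h^2)}$, which gives the claim.

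Now let $N>L^2$. For $u\in\mathbb R^N$, put $u_i'=u_ie^{-x_i^2/2}$ and $M_j=\sum_iu_i'x_i^j$. Then $u^\top Wu=\sum_{j\ge0}M_j^2/j!$, so $|M_j|\le N^{j/2}\sqrt{u^\top Wu}$ for $j<N$. Expanding the Lagrange polynomial of $x_i$ expresses $u_i'$ through these moments and gives
$$|u'_i|\le\frac{(\sqrt N+L)^{N-1}}{h^{N-1}\,i!\,(N-1-i)!}\sqrt{u^\top Wu}\le\Big(\frac{C\sqrt N}L\Big)^N\sqrt{u^\top Wu}.$$
The row sums are at most $N$, so $\lambda\ge N^{-2}e^{-L^2}(CN/L^2)^{-N}$. This again gives the claim. ∎

*Proof of the lower bound.* We choose a small constant $c_1$ and then a large constant $C_1$. If $\ell\le C_1\log L$, then $N_0\le CL\sqrt{\log L}$ by (8), and Lemma 4 suffices.

Otherwise put $N=\lfloor c_1N_0\rfloor$. For large $C_1$ we have $N\ge L$ and $2\varepsilon<e^{-\ell/2}$. By (8), $1+N/L^2\le(1+s)^2$, so $N\log(1+N/L^2)\le2c_1\ell$. For small $c_1$, Lemma 5 gives
$$\lambda^{2m}\ge e^{-\ell/2}>2\varepsilon.$$

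Take as data the grid $\{x_0,\dots,x_{N-1}\}^m$ with unit weights. Its matrix $\tilde{\mathbf P}$ is the $m$-th tensor power of the one-dimensional one, so the least eigenvalue of $\tilde{\mathbf P}^2$ is $\lambda^{2m}$.

Suppose $\operatorname{err}(\mu,\nu)\le\varepsilon$, and let $\mathcal K$ be the Gram matrix of the codes $\mathbf c^1$ of the data. Then $|\mathcal K-\tilde{\mathbf P}^2|\le2\varepsilon\tilde{\mathbf P}^2$ entrywise, so $\|\mathcal K-\tilde{\mathbf P}^2\|\le2\varepsilon$. Hence $\mathcal K$ is nonsingular. Its rank is at most $K$, and therefore $K\ge N^m\ge cN_0^m$. ∎
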